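\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\len}{\mathrm{len}}

\begin{document}

\title{The Finite Index Criterion for Open Games:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider alternating-move games on the full tree over a finite alphabet of size $k\ge 2$, with an open winning set generated by positions of length at least two. Kraizberg encoded these positions as elements of a free group. He showed that if the first player can win and the codewords have length at most $N$, then at most $N(k-1)+1$ of them suffice to generate a subgroup of finite index. We give a short proof that builds a strategy for the second player out of two identities between words. It uses no determinacy theorem, no theory of prefix codes and no Stallings foldings, and it needs no minimality assumption on the winning set. We also show that one direction of the accompanying characterization by maximal prefix codes fails as stated, and we prove a corrected version.
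\end{abstract}

\section{Introduction}

In a Gale--Stewart game, two players take turns choosing letters from an alphabet $\A$, each seeing everything chosen so far. Player~1 wins if the resulting infinite sequence lies in a prescribed set
\[
W\subseteq \A^{\N},
\]
and Player~2 wins if it does not. For open $W$, the theorem of Gale and Stewart~\cite{GS} says that one of them has a winning strategy, but it does not say which one.

Kraizberg~\cite{K} found an algebraic obstruction to a win for Player~1 when $\A$ is finite. The positions that generate $W$ are encoded as words, and the words are read in the free group on $\A$. If Player~1 can win, and needs more than the opening move to do so, then a small number of these words generate a subgroup of finite index. The number is linear in the length of the positions, although there may be exponentially many positions. This is the main theorem of that paper~\cite[Theorem~5.1]{K}, and it yields the index criterion~\cite[Theorem~2.8]{K}.

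The proof in~\cite{K}, the only one known to us, has two stages. First, determinacy, compactness, a bound on the lengths of positions and Kraft's inequality lead from the game to a maximal prefix code. Second, a longest codeword is selected, together with one codeword on each branch that leaves it. The bouquet of the selected words is folded in the sense of Stallings~\cite{St}, and a count of degrees shows that the resulting core graph is the whole Schreier graph. That a finite maximal prefix code generates a subgroup of finite index is classical, so the substance of the theorem is the bound on the number of words. The same number occurs in the work of Berstel, De Felice, Perrin, Reutenauer and Rindone~\cite{BDPRR} on bifix codes in Sturmian sets, which covers the code of all words of a given length.

We replace both stages by one short argument. We call a word \emph{good} if, roughly speaking, the conclusion of the theorem holds in the subtree below it. Two identities show that a word is good as soon as all its one-letter extensions are good. Hence either the empty word is good, which is the conclusion of the theorem, or Player~2 avoids good words forever and wins.

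Two ingredients are borrowed. Winning by staying forever outside an inductively closed set is the idea behind K\H{o}nig's lemma and the theorem of Gale and Stewart. Following a deepest branch and keeping one word from each side branch is Kraizberg's rule of selection. What we add is the notion of a good word and the exchange lemma (Lemma~\ref{lem:exchange}) that propagates it.

\medskip

Section~\ref{sec:prelim} contains the definitions, the main results and two lemmas on subgroups. Section~\ref{sec:proof} completes the proof, and neither section relies on a cited result. The remaining sections are complements. Section~\ref{sec:codes} corrects the characterization of winning sets by maximal prefix codes. Section~\ref{sec:discussion} computes the index and discusses the Kraft-type identity of~\cite{K}.

\section{Preliminaries on Open Games and Free Groups}\label{sec:prelim}

\subsection{Definitions and Main Results}

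Fix $k\ge2$ and $\A=\{0,1,\dots,k-1\}$. Finite sequences over $\A$ are called \emph{words}, or \emph{positions} when they record the moves of a game. They form the tree $T=\A^{<\N}$. Concatenation is written as a product, $\A^j$ is the set of words of length $j$, and $[T_p]$ is the set of infinite sequences with prefix $p$. We regard words as elements of the free group $F=F(\A)$ on the $k$ letters, and write $\langle S\rangle$ for the subgroup generated by $S$.

Throughout, $Z\subseteq T$ is a set of positions, finite or infinite, and
\[
W=\bigcup_{p\in Z}[T_p].
\]
In the game $(T,W)$, Player~1 chooses $a_1,a_3,\dots$ and Player~2 chooses $a_2,a_4,\dots$. Thus Player~1 wins exactly when the play $(a_1,a_2,\dots)$ has a prefix in $Z$. A \emph{strategy} assigns a letter to each position at which the player is to move. It is \emph{winning} if the player wins every play that follows it. We put
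\[
\ell(p)=\lfloor \len(p)/2\rfloor,
\]
and, as in~\cite{K}, call $Z$ \emph{minimal-size} if $\sum_{p\in Z}k^{-\ell(p)}=1$.

\begin{definition}
A \emph{key} is a function $x$ from the positions of odd length to $\A$. The \emph{codeword} $c_x(p)$ of a position $p=(a_1,\dots,a_m)$ is the word of length $\ell(p)$ whose $i$-th letter is
\[
x(a_1,\dots,a_{2i-1})+a_{2i}\pmod k .
\]
We write $C_x(Z)=\{c_x(p):p\in Z\}$. A key is \emph{local} if it has the form $x(a_1,\dots,a_{2i-1})=x_i(a_{2i-1})$ for some maps $x_i:\A\to\A$.
\end{definition}

The encodings used in~\cite{K} are those given by local keys. For $x=0$ the codeword is the list of moves of Player~2, and $C_0(Z)$ is denoted by $\hat Z$.

\begin{theorem}\label{thm:main}
Assume that every position in $Z$ has length at least $2$, and let $x$ be a key. If Player~2 has no winning strategy in $(T,W)$, then there are $n\in\{\ell(p):p\in Z\}$ and $Z'\subseteq Z$ such that
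\[
|Z'|\le n(k-1)+1,\qquad \A^n\subseteq\langle C_x(Z')\rangle,\qquad [F:\langle C_x(Z')\rangle]\le n .
\]
\end{theorem}

In particular, the conclusion holds whenever Player~1 has a winning strategy. Theorems~5.1 and~2.8 of~\cite{K} are, respectively, parts (a) and (b) of the following consequence.

\begin{corollary}\label{cor:K}
Assume that every position in $Z$ has length at least $2$. Each of the following conditions implies that Player~2 has a winning strategy in $(T,W)$.
\begin{enumerate}
\item[(a)] $Z$ is minimal-size, $N=\max_{p\in Z}\ell(p)$ exists, and for some key $x$ every $Z'\subseteq Z$ of cardinality $N(k-1)+1$ satisfies $[F:\langle C_x(Z')\rangle]=\infty$.
\item[(b)] $[F:\langle \hat Z\rangle]=\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
The assumption on lengths is not written in~\cite{K}, but it is needed there as well. If $Z$ contains a position of length $0$ or $1$, then Player~1 wins at once, so the conclusion of Corollary~\ref{cor:K} is false. Yet $Z=\{(0)\}$ satisfies both (a) and (b), since its only codeword is empty.
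\end{remark}

\subsection{Two Simple Lemmas on Subgroups}

Let $H$ be a subgroup of $F$. The first lemma says that a single word is enough to carry a full level of the tree from one branch to a neighboring branch.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $u,t$ be words, let $a,b$ be letters, and let $j\ge\len(t)$. If $ub\A^j\subseteq H$ and $uat\in H$, then $ua\A^j\subseteq H$.
\end{lemma}

\begin{proof}
We first check that $ubt\in H$. If $\len(t)=j$, this is part of the hypothesis. Otherwise, choose a word $r$ such that $rat$ and $rbt$ have length $j$. Then
\[
ubt=(uat)\,(ub\,rat)^{-1}\,(ub\,rbt)\in H .
\]
Now, for every $v\in\A^j$,
\[
uav=(uat)\,(ubt)^{-1}\,(ubv)\in H ,
\]
as required.
\end{proof}

\begin{lemma}\label{lem:index}
If $\A^n\subseteq H$ for some $n\ge1$, then $[F:H]\le n$.
\end{lemma}

\begin{proof}
Fix a letter $b$. For every letter $a$ and $0\le i<n$, both $b^iab^{n-1-i}$ and $b^n$ lie in $H$, so $Hb^ia=Hb^{i+1}$. Since $Hb^n=H$, right multiplication by any letter permutes the set of cosets $\{H,Hb,\dots,Hb^{n-1}\}$. The letters generate $F$, so there are no other cosets.
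\end{proof}

\section{The Algebraic Criterion via Good Words}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $C=C_x(Z)$. Call a word $u$ \emph{$j$-good} if
\begin{enumerate}
\item[(i)] $u\A^j$ contains a word of $C$, and
\item[(ii)] $u\A^j\subseteq\langle D\rangle$ for some $D\subseteq C$ with $|D|\le j(k-1)+1$.
\end{enumerate}
Call $u$ \emph{good} if it is $j$-good for some $j\ge0$. Every word of $C$ is $0$-good.

\medskip
\noindent\textbf{Step 1: if $ua$ is good for every letter $a$, then $u$ is good.}
Let $ua$ be $j_a$-good, and choose the letter $b$ so that $j=j_b$ is largest. Take the set given by (ii) for $ub$. For each $a\ne b$, add to it one word of $C\cap ua\A^{j_a}$, which exists by (i). The resulting set $D$ has at most $(j+1)(k-1)+1$ elements, and Lemma~\ref{lem:exchange} gives $ua\A^j\subseteq\langle D\rangle$ for every $a$. Thus $u\A^{j+1}\subseteq\langle D\rangle$. Also, $u\A^{j+1}$ meets $C$, because $ub\A^j$ does. So $u$ is $(j+1)$-good.

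\medskip
\noindent\textbf{Step 2: the empty word is good.}
Suppose it is not. By Step~1 we can choose letters $y_1,y_2,\dots$ one at a time so that no prefix of $y=y_1y_2\cdots$ is good. In particular, no prefix of $y$ lies in $C$. Let Player~2 play
\begin{equation}\label{eq:spell}
a_{2i}=y_i-x(a_1,\dots,a_{2i-1})\pmod k .
\end{equation}
For every prefix $p$ of the play, $c_x(p)$ is then a prefix of $y$, and so $p\notin Z$. Hence this strategy is winning for Player~2, contrary to the hypothesis.

\medskip
The empty word is therefore $n$-good for some $n$. By (i), $n=\ell(p)$ for some $p\in Z$, so $n\ge1$. By (ii), $\A^n\subseteq\langle C_x(Z')\rangle$ for some $Z'\subseteq Z$ with $|Z'|\le n(k-1)+1$. Lemma~\ref{lem:index} bounds the index.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Suppose that Player~2 has no winning strategy. Theorem~\ref{thm:main} with $x=0$ rules out (b).

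In the setting of (a), the theorem gives a set $Z'$ of at most $N(k-1)+1$ positions whose codewords generate a subgroup of finite index. Enlarging $Z'$ keeps the index finite, so it only remains to check that the finite set $Z$ has at least $N(k-1)+1$ elements. In fact, any finite sum $\sum_i k^{-\ell_i}=1$ with integers $\ell_i\ge0$ and $\max_i\ell_i=N$ has at least that many terms. This is clear for $N=0$. For $N\ge1$, multiplying by $k^N$ shows that the number of terms equal to $k^{-N}$ is a positive multiple of $k$. Merging them in groups of $k$ lowers $N$ by one and removes at least $k-1$ terms, so induction applies.
\end{proof}

\section{Winning Sets and Maximal Prefix Codes}\label{sec:codes}

A \emph{prefix code} is a set of words none of which is a prefix of another. It is \emph{maximal} if no larger prefix code contains it. If $C$ is a finite maximal prefix code, then every infinite word has a prefix in $C$, since otherwise a long enough prefix of that word could be added to $C$.

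Theorems~3.4 and~3.5 of~\cite{K} state that, for minimal-size $Z$, Player~1 can win if and only if $C_x(Z)$ is a maximal prefix code for every local key $x$. The ``only if'' direction is the one used there to prove the algebraic criterion, and it is correct. The ``if'' direction fails.

\begin{example}
Let $Z=\{(a,b,0,a):a,b\in\A\}$. It consists of $k^2$ positions of length $4$, so it is minimal-size. For a local key $x$,
\[
c_x(a,b,0,a)=\bigl(x_1(a)+b,\;x_2(0)+a\bigr).
\]
Hence $C_x(Z)=\A^2$, which is a maximal prefix code. Nevertheless, Player~2 wins by choosing $a_4\ne a_1$.
\end{example}

The equivalence is restored by allowing all keys and asking for finite codes.

\begin{proposition}
Let $Z$ be minimal-size. Player~1 has a winning strategy in $(T,W)$ if and only if $C_x(Z)$ is a finite maximal prefix code for every key $x$. In that case $Z$ is finite.
\end{proposition}

\begin{proof}
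($\Rightarrow$) Playing a winning strategy against~\eqref{eq:spell} shows that every $y\in\A^{\N}$ has a prefix in $C_x(Z)$. So the open sets $[T_{c_x(p)}]$, $p\in Z$, cover $\A^{\N}$. Their uniform measures $k^{-\ell(p)}$ add up to $1$, so no proper subfamily is a cover. It follows that none of these sets contains another and, by compactness, that $Z$ is finite. Thus $C_x(Z)$ is a finite prefix code, and it is maximal because the sets cover $\A^{\N}$.

($\Leftarrow$) Let $s_2$ be a strategy of Player~2, and take the key $x=-s_2 \pmod k$. The infinite word $00\cdots$ has a prefix $c_x(p)$ with $p\in Z$. This says that every move of Player~2 in $p$ follows $s_2$, so $s_2$ is not winning. Since one of the players has a winning strategy in every open game~\cite{GS}, Player~1 has one.
\end{proof}

In particular, if $Z$ is minimal-size and the maximum in Corollary~\ref{cor:K}(a) does not exist, then $Z$ is infinite and Player~2 wins with no further condition.

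\section{Further Discussion}\label{sec:discussion}

The subgroup generated by all the codewords can be read off from the proof. Let $\sigma:F\to\mathbb{Z}$ be the homomorphism that sends every letter to $1$.

\begin{corollary}
Assume that every position in $Z$ has length at least $2$ and that Player~2 has no winning strategy. Let $d=\gcd\{\ell(p):p\in Z\}$. Then, for every key $x$, the subgroup $\langle C_x(Z)\rangle$ equals $\sigma^{-1}(d\mathbb{Z})$ and has index $d$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $H=\langle C_x(Z)\rangle$ contains $\A^n$ for some $n\ge1$. The proof of Lemma~\ref{lem:index} shows that every letter acts on the cosets of $H$ as $b$ does. Hence $Hg=Hb^{\sigma(g)}$ for all $g\in F$, and so $\ker\sigma\subseteq H$. Since $\sigma(H)=d\mathbb{Z}$, the claim follows.
\end{proof}

This description is close to the classical fact that a finite group code consists of all words of one length (see~\cite{BPR}), and we claim no novelty for it.

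\medskip

We end with Theorem~2.9 of~\cite{K}, which is obtained there by covering the game tree. For finite codes it is an instance of the known link between prefix codes and probability distributions~\cite[Proposition~3.3.4]{BDPRR}. We record the standard argument.

\begin{proposition}
For a prefix code $C$ and $y\in\A^{\N}$, let
\[
S=\sum_{c\in C}\frac{2^{|\{i\le \len(c)\,:\,c_i\ne y_i\}|}}{(2k-1)^{\len(c)}} .
\]
If $C$ is finite and maximal, then $S=1$. If $C$ is not maximal, then $S<1$.
\end{proposition}

\begin{proof}
Choose independent random letters $Y_1,Y_2,\dots$, where $Y_i$ equals $y_i$ with probability $1/(2k-1)$ and equals each other letter with probability $2/(2k-1)$. Then $S$ is the probability that $Y_1Y_2\cdots$ has a prefix in $C$. If $C$ is finite and maximal, this always happens. If some word $w\notin C$ can be added to $C$, it fails whenever $Y_1Y_2\cdots$ begins with $w$, an event of positive probability.
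\end{proof}

\begin{remark}
Finiteness is not stated in~\cite[Theorem~2.9]{K}, but it cannot be dropped. List all words as $w_1,w_2,\dots$, and extend each $w_i$ to a word $v_i$ of length at least $i+2$. Let $C$ consist of those $v_i$ that have no $v_m$ as a proper prefix. Every word is comparable in the prefix order with a word of $C$, so $C$ is a maximal prefix code. However, $S\le\sum_{i\ge1}(2/3)^{i+2}=8/9$.
\end{remark}

\end{document}
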